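# Generalizing Couple-Randomized Trials With Fewer Couples Than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many couples a trial needs for generalization when recruitment is unknown, most couple types are missing, and the target survey does not link spouses. Effects are bounded and follow a linear model with $d$ parameters. We prove that, for every such model, order $d/\log d$ couples give any fixed accuracy. No sparsity, smoothness, or eigenvalue condition is needed. Overlap enters only through a weight that balances the terms of the model. Under two conditions on this weight, the errors from $n$ couples are of order $\sqrt{d/(n\log d)}$ and $n^{-1/2}+d/(n\log d)$, and we match both with minimax lower bounds. The second rate was previously known for one categorical covariate. For partner-additive effects with $k$ profiles per partner, consistent generalization is possible exactly when $n\log k/k\to\infty$, even if almost every profile is absent from the trial. The same estimator recovers the optimal transport bounds for an unlinked survey with up to $d^{1-\epsilon}$ interactions. It runs about $\log d$ damped primal–dual steps on separate blocks of couples.

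## 1 Introduction

A couple trial enrolls few of the couple types found in the population. Hait (2026) showed that this need not prevent generalization. Suppose the effect is a wife term plus a husband term. Then the target effect is identified exactly when each component of the trial's support graph carries equal target mass on its two sides. Spouses need not be linked in the survey.

That criterion failed in the paper's own worked example. The enrolled couples formed a graph with many unbalanced components, and the analysis had to rely on a smaller covariate model. The failure is typical of rich profiles. If there are more profiles than couples, some profiles are never enrolled, and each is an unbalanced component.

There are, however, two support graphs. One contains the types that were enrolled. The other contains the types that recruitment could have enrolled. The second graph can be balanced when the first is almost empty. The analyst sees only the first graph and does not know the recruitment probabilities. The practical question is how large the trial must be before the second graph can be used.

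Parameter counting suggests at least one couple per parameter. We show that the answer is smaller by a logarithmic factor. We also show that the gain is not special to couples. It holds for every linear model of bounded effects, with any number of household members, any specified interactions, and discrete or continuous traits.

## 2 Literature Review

Additive two-way models are usually studied given the observed graph. Precision then depends on its connectivity and on electrical flows (Jochmans and Weidner, 2019; Chen, Xi, and Yu, 2024). Balancing methods likewise control the imbalance in the realized sample (Hirshberg and Wager, 2021). For a function class of norm $R$, kernel balancing has error of order $R/\sqrt n$ (Yu and Szepesvári, 2012; see also Adil and Błasiok, 2025). A bounded linear model can have $R\asymp\sqrt d$, so this guarantee needs $n\gg d$.

For one categorical variable, polynomial approximation makes $n$ observations act like $n\log n$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). Ma et al. (2021) used this idea for policy evaluation. Zeng et al. (2024) proved a lower bound of order $n^{-1/2}+d/(n\log n)$ for the average treatment effect with $d$ categories. Tan and Syrgkanis (2026) attained it. These are the closest results to ours. Their estimators work one category at a time, so they need a diagonal Gram matrix. The partner-additive Gram matrix is not diagonal, and its eigenvectors are unknown.

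Results for other Gram matrices restrict the design. Kong and Valiant (2018) estimated explained variance with $n=o(d)$ by polynomials in the covariance matrix. They assumed linearly transformed independent coordinates and a known spectral bound. They also showed that some norm bound is necessary. Celentano and Wainwright (2023) and Chen, Liu, and Mukherjee (2024) treat $d>n$ mainly under Gaussian designs with known covariance. Cross-fit series and higher-order estimators use $d<n$ and a well-conditioned Gram matrix (Liu et al., 2017; Newey and Robins, 2018). To our knowledge, no earlier result gives consistency with $n=o(d)$ for a general linear model and an unknown, unrestricted design.

## 3 Objectives

We have three objectives. The first is to generalize with $n=o(d)$ in every bounded linear model (Theorem 1). The second is to extend the sharp rate for a categorical covariate to every such model (Theorem 2). The third is to show that neither rate can be improved (Theorem 3).

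These results give the sample-size threshold for couple trials (Corollary 1) and estimates of the bounds under missing linkage (Corollary 2). They also show that, in order of magnitude, no linear model is harder than a saturated table of the same dimension.

## 4 Notation and Assumptions

A couple has a type $X$ in a known measurable space $\mathcal X$. Trial types follow an unknown law $P$. Treatment $A$ is assigned by a fair coin, and the outcome $Y$ is scaled to $[-1/2,1/2]$. Put $Z=2(2A-1)Y$. Then $E(Z\mid X)$ is the conditional effect $\tau(X)$. Target types follow a law $Q$.

The effect model $\mathcal F$ is a known $d$-dimensional linear space of bounded measurable functions on $\mathcal X$. We write $z(x)\in\mathbb R^d$ for a basis and $\Sigma=E_Pzz^\top$. We assume the following.

- **(A1)** The $n$ pairs $(X_i,Z_i)$ are independent and identically distributed, with $|Z_i|\le1$ and $E(Z_i\mid X_i)=\tau(X_i)$.
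- **(A2)** The same $\tau$ applies in the target, so the estimand is $\Psi(Q)=E_Q\tau$.
- **(A3)** $\tau=z^\top\theta\in\mathcal F$, and $|\tau|\le1$ on all of $\mathcal X$.

In the *partner-additive model*, $x=(a,b)$ holds one of $k$ wife profiles and one of $k$ husband profiles, and $\tau(a,b)=\alpha_a+\beta_b$. Here $d=2k-1$. The vector $E_Qz$ depends only on the target margins $p_w$ and $p_h$.

Write $\|\cdot\|_p$ for the $L^p(P)$ norm, and put

$$\rho=\sqrt{\frac{d}{n\log d}}.$$

In upper bounds we assume $\rho\le1$, and we discard up to three couples so that $4$ divides $n$.

All bounds are uniform. We write $U=O_P(t)$ if, for each $\alpha>0$, there are $C$ and $d_0$ such that $\Pr(|U|>Ct)\le\alpha$ whenever $d\ge d_0$. These constants depend only on $\alpha$ and on the fixed number $\epsilon$ of Theorem 1. They do not depend on $n$, $\mathcal F$, $P$, $Q$, or $\tau$. Constants in $\lesssim$ and $\asymp$ depend at most on $\epsilon$.

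## 5 Identification

A function $\omega$ is a *balancing weight* for $Q$ if

$$E_P(\omega f)=E_Qf\qquad\text{for all }f\in\mathcal F.$$

The weight is unknown and may be negative. The ratio $dQ/dP$ is one example when it exists. A balancing weight can also exist when $P$ and $Q$ have disjoint supports.

**Proposition 1 (Weights and the support graph).** *Consider the partner-additive model.*

*(a) A balancing weight exists if and only if each component of the support graph of $P$ has equal target mass on its two sides.*

*(b) Suppose the trial margins satisfy $p_w\le\kappa_0P_w$ and $p_h\le\kappa_0P_h$. Suppose also that the maximal correlation of the two profiles under $P$ is at most $\lambda<1$. Then some balancing weight has $\|\omega\|_4\le5\kappa_0/(1-\lambda)$. Moreover, $E_Qf^2\le3\kappa_0(1-\lambda)^{-1}E_Pf^2$ for all $f\in\mathcal F$.*

Part (a) restates the balance condition of Hait (2026) for the recruitment law. The size of $\omega$ measures how strongly it holds. In particular, $\|\omega\|_2^2$ is Kish's design effect for ideal calibration weights.

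## 6 How Many Couples Are Needed

### 6.1 Every linear model

**Theorem 1 (Generalization with fewer couples than parameters).** *Fix $\epsilon\in(0,1)$ and assume (A1)–(A3). There is an estimator $\hat\tau\in\mathcal F$, computed from the trial, $\mathcal F$, and $\epsilon$ alone, with the following property. Let $\mathcal T$ be a fixed collection of target laws whose vectors $E_Qz$ span at most $d^{1-\epsilon}$ dimensions. Suppose each $Q\in\mathcal T$ has a balancing weight with $\|\omega\|_2\le\kappa_2$ and $\|\omega\|_4\le\kappa_4$, where $\kappa_2\ge1$. Then*

$$\sup_{Q\in\mathcal T}\big|E_Q\hat\tau-\Psi(Q)\big|=O_P\big(\kappa_2\,\rho+\kappa_4\,\rho^{3/2}\big).$$

For one target and a weight with bounded fourth moment, the error vanishes as soon as $n\gg d/\log d$. The matrix $\Sigma$ may be singular or arbitrarily ill conditioned. The analyst does not need to know $\kappa_2$ or $\kappa_4$.

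### 6.2 A faster rate when the weight lies in the model

We now let the target information take either of two forms. With *known means*, put $V_i=E_Qz$. With a *survey*, put $V_i=z(X_i^T)$, where $X_i^T\sim Q$ and the triples $(X_i,Z_i,X_i^T)$ are independent and identically distributed.

**Theorem 2 (Bounded weights in the model).** *Assume (A1)–(A3). Suppose $Q$ has a balancing weight $\omega\in\mathcal F$ with $\sup_{\mathcal X}|\omega|\le\kappa$, for a known $\kappa\ge1$. In the survey case, suppose also that $E_Qf^2\le\kappa E_Pf^2$ for all $f\in\mathcal F$. There is an estimator with*

$$\hat\Psi=\frac1n\sum_{i=1}^n\Big[V_i^\top\theta+\omega(X_i)\{Z_i-\tau(X_i)\}\Big]+O_P\Big(\frac{\kappa d}{n\log d}\Big).$$

*In particular, $\hat\Psi-\Psi=O_P(\sqrt{\kappa/n}+\kappa\rho^2)$.*

The sum is the doubly robust estimator that knows both $\tau$ and $\omega$. For fixed $\kappa$, the remainder is $o_P(n^{-1/2})$ whenever $d=o(\sqrt n\log n)$.

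Theorem 2 contains the categorical case. Consider an observational study with category $x$, treatment $a\in\{0,1\}$, and propensity $e(x)\ge1/\kappa$. Take the type to be $(x,a)$, and take $\mathcal F=\{a\,\phi(x)\}$, $Z=AY$, and $X^T=(x,1)$. Then $\omega=a/e(x)$ lies in $\mathcal F$. Applying the theorem to each arm gives, in probability, the rate of Tan and Syrgkanis (2026).

### 6.3 Matching lower bounds

We define two classes of problems satisfying (A1)–(A3), both with known means.

- In $\mathcal P_2(\kappa)$, some balancing weight has $E_P\omega^2\le\kappa$ and $E_P\omega^4\le\kappa^2(1+\rho^{-2})$.
- In $\mathcal P_\infty(\kappa)$, some balancing weight lies in $\mathcal F$ and has $\sup|\omega|\le\kappa$.

Let $\mathcal R(\mathcal P)$ be the infimum of $t$ such that some estimator has $\Pr(|\hat\Psi-\Psi|>t)\le0.05$ throughout $\mathcal P$. This is the smallest half-width of a fixed-length 95% confidence interval.

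We say that $\mathcal F$ *shatters* $k$ types if every vector in $[-1,1]^k$ is attained on those types by some $f\in\mathcal F$ with $\sup|f|\le1$. The partner-additive model shatters the $k$ types $(a,1)$.

**Theorem 3 (Minimax rates).** *Let $d$ exceed an absolute constant, and suppose $\mathcal F$ shatters at least $d/2$ types. For all $n\ge1$ and $\kappa\ge2$,*

$$\mathcal R\{\mathcal P_2(\kappa)\}\asymp\min\Big\{1,\sqrt{\frac{\kappa d}{n\log d}}\Big\},\qquad
\mathcal R\{\mathcal P_\infty(\kappa)\}\asymp\min\Big\{1,\sqrt{\frac\kappa n}+\frac{\kappa d}{n\log d}\Big\}.$$

*The upper bounds hold without shattering. The lower bounds hold even if $Q$ is fully known and every target type can be recruited.*

### 6.4 Limited overlap and missing linkage

**Corollary 1 (Threshold for couples).** *Fix $\kappa_0\ge2$ and $\lambda\in[0,1)$, and let $k\to\infty$ in the partner-additive model. Over the trials and known target margins in Proposition 1(b), a uniformly consistent estimator of $\Psi$ exists if and only if*

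$$n\log k/k\to\infty.$$

*This condition remains sufficient if the margins come from an independent random sample of $n$ couples whose spouses are not linked.*

With interactions, unlinked margins identify only an interval $[\Psi_-,\Psi_+]$. Its endpoints are the minimum and maximum of $E_Q\tau$ over all pairings $Q$ of the margins (Hait, 2026).

**Corollary 2 (Bounds without linkage).** *Let $\mathcal F$ be spanned by the partner-additive functions and at most $d^{1-\epsilon}-1$ specified interactions. Assume (A1)–(A3), and suppose every pairing of the known margins has a balancing weight with $\|\omega\|_4\le\kappa$. Then the two optimal transport problems with cost $\hat\tau$ estimate $\Psi_-$ and $\Psi_+$ with error $O_P(\kappa\rho)$.*

## 7 Estimation: A Damped Primal–Dual Recursion

### 7.1 Scaling the model

The theorem of Kiefer and Wolfowitz (1960) applies to the closure of $z(\mathcal X)$, which is compact and spans $\mathbb R^d$. It gives a probability measure $\nu$ on that set such that $M_0=d\int zz^\top d\nu$ is invertible and $z^\top M_0^{-1}z\le1$ throughout the set. Hence

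$$z(x)^\top M_0^{-1}z(x)\le1\quad\text{for all }x,\qquad u^\top M_0u\le d\,\sup_x\{z(x)^\top u\}^2\quad\text{for all }u.\tag{1}$$

The matrix $M_0$ depends only on the model. For partner-additive effects, $\nu$ is uniform on the $k^2$ types.

### 7.2 The recursion

The input is a vector $B_i$ observed with each couple. We require a function $f$ with $|f|\le1$ such that

$$EB=E_P(zf),\qquad B^\top M_0^{-1}B\le1,\qquad EBB^\top\preceq\Sigma.\tag{2}$$

For example, $B=z(X)Z$ satisfies (2) with $f=\tau$. Given $\gamma\in(0,1]$, put

$$m=\Big\lfloor\frac{n}{128\log d}\Big\rfloor,\qquad K=\Big\lfloor\frac{\epsilon\log d}{64}\Big\rfloor,\qquad\gamma_j=\gamma e^{-16j}.$$

One quarter of the couples form a pilot sample, with averages denoted by $\hat E$. Define

$$\hat S=M_0+m\hat Ezz^\top,\qquad M=8\hat S,\qquad\ell(x)=z(x)^\top M^{-1}z(x),\qquad\theta_0=m\hat S^{-1}\hat EB.$$

Another quarter supplies disjoint blocks $I_1,\dots,I_K$ of $m$ couples each. Start from the function $W_0=0$. For $j=1,\dots,K$, set

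$$\theta_j=\theta_{j-1}+M^{-1}\sum_{i\in I_j}\big\{(j-1)B_i-z(X_i)W_{j-1}(X_i)\big\},\tag{3}$$

$$W_j(x)+\gamma_j\ell(x)W_j(x)^3=W_{j-1}(x)+z(x)^\top(2\theta_j-\theta_{j-1}).\tag{4}$$

Equation (4) has one real solution for each $x$. The outputs are $\bar\theta=K^{-1}\sum_{j=1}^K\theta_j$ and $W_K$.

For Theorem 1, take $B=z(X)Z$ and $\gamma=d^{-\epsilon/4}$, and set $\hat\tau=z^\top\bar\theta$.

For Theorem 2, compute $\bar\theta$ with $\epsilon=1/2$. Run the recursion again on the third quarter, with the same pilot sample and $K$, but with $B=V/\kappa$ and $\gamma=1$. Call its output function $W_K'$, and put $\hat\omega=\kappa W_K'/K$. On the fourth quarter, average the doubly robust score (Robins, Rotnitzky, and Zhao, 1994)

$$V_i^\top\bar\theta+\hat\omega(X_i)\{Z_i-z(X_i)^\top\bar\theta\}.\tag{5}$$

Finally, average over the four cyclic rotations of the quarters.

### 7.3 Why the recursion gains a logarithm

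With exact expectations and no cubic term, (3)–(4) is the primal–dual method of Chambolle and Pock (2011), up to a change of variables. Its residual after $K$ steps is of order $\sqrt{d/m}/K$. So $K$ steps use $Km\asymp n$ couples but achieve the bias of $K^2m\asymp n\log d$ couples.

The price is noise that can grow geometrically with each step. The estimate $\hat\tau$ need not be close to $\tau$. However, the noise has mean zero, and one target sees little of it if it is spread over many directions. It can fail to spread when the iterate becomes large on a few rare types.

The cubic term prevents this, but it also reacts to the noise and so creates error. We let its strength decay geometrically. The energy that it removes at one step then pays for the error that it creates at later steps. This balance is the main new step of the proof (Lemma 3).

## 8 Sensitivity to Omitted Interactions

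Extrapolation might be expected to magnify model error. Here it does so by at most a constant factor.

**Proposition 2 (Approximate models).** *Replace (A3) by the condition that $|\tau|\le1$ and $\sup|\tau-f^*|\le\delta$ for some $f^*\in\mathcal F$ with $\sup|f^*|\le1$. Then Theorem 1 holds for the same estimator with $\rho+\delta$ in place of $\rho$.*

## 9 Worked Example: A Sparse Recruitment Graph

Take a 3-regular bipartite Ramanujan graph with $k$ profiles on each side. Such graphs exist for infinitely many even $k$ (Marcus, Spielman, and Srivastava, 2015). Recruitment reaches only its $3k$ edges, each with an unknown probability between $1/(6k)$ and $2/(3k)$. The target margins are uniform, and effects are partner-additive.

Uniform edge probabilities have maximal correlation at most $2\sqrt2/3$. Changing the probabilities by a factor of at most two changes each variance by at most that factor. So Proposition 1(b) holds with $\kappa_0=2$ and $1-\lambda=(1-2\sqrt2/3)/4$.

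Enroll $n\asymp k/\sqrt{\log k}$ couples. Almost every profile is then absent. Given the enrolled types, we can change the effects of the absent wife profiles and move $\Psi$ by almost 2 without changing the law of the outcomes. So no method has vanishing worst-case error conditional on the enrolled types.

Shrinkage toward the trial average also fails. Give half of the wife profiles effect $1$ and the others effect $-1$, and recruit the first half three times as often. Then $\Psi=0$. Any method that fills the empty cells with the trial average, and keeps the other cells bounded, converges to $1/2$.

Theorem 1 nevertheless gives error $O_P\{(\log k)^{-1/4}\}$, uniformly over all these recruitment laws and effects. The estimator does not know the graph. It uses the fact that the enrolled couples are a random sample from the recruitment law.

## 10 Discussion

An unbalanced graph of enrolled couples does not show that generalization is impossible. What matters is the balance of the recruitment law and the ratio $n\log d/d$. For additive effects, linking spouses or recruiting every couple type cannot improve the worst-case rates in Theorem 3. The logarithmic gain known for tables extends to every bounded linear model.

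The results have limits. Our constants are very large, so the estimator establishes what is possible and is not ready for a trial of ordinary size. We assume independent recruitment, and the bound on effects must hold on a known type space. For a bounded weight outside $\mathcal F$, our upper bound is of order $\rho$ and our lower bound is of order $n^{-1/2}+\rho^2$. We do not know the exact rate in that class, although the consistency threshold is settled. We also do not know whether the fourth-moment term in Theorem 1 can be removed.

## References

Adil, D. and Błasiok, J. (2025). Efficient and provable algorithms for covariate shift. arXiv:2502.15372.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision* 40, 120–145.

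Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chen, Y., Xi, X., and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Hait, S. (2026). Generalizing couple-randomized trials under limited overlap and missing partner linkage. arXiv:2611.32888.

He, B. and Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM Journal on Imaging Sciences* 5, 119–149.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61, 2835–2885.

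Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87, 1543–1560.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182, 307–325.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

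Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of STOC*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Yu, Y. and Szepesvári, C. (2012). Analysis of kernel mean matching under covariate shift. *Proceedings of ICML*.

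Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A: Proofs

**Proposition 1.** By finite-dimensional duality, a weight exists if and only if $E_Qf=0$ for every $f\in\mathcal F$ that vanishes $P$-almost surely. These are the functions $\alpha_a+\beta_b$ for which $\alpha$ and $-\beta$ equal one common constant on each component. This proves (a).

For (b), let $h=(p_w/P_w-1,\;p_h/P_h-1)$. Both components are centered and bounded by $\kappa_0$. Define $N(\phi,\psi)=(E_P\{\psi(b)\mid a\},E_P\{\phi(a)\mid b\})$. Each component of $N^jh$ has supremum norm at most $\kappa_0$ and $L^2$ norm at most $\kappa_0\lambda^j$. So its $L^4$ norm is at most $\kappa_0\lambda^{j/2}$.

The pair $(\phi,\psi)=\sum_{j\ge0}(-N)^jh$ solves $(I+N)(\phi,\psi)=h$. Hence $\omega=1+\phi(a)+\psi(b)$ balances both margins, and

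$$\|\omega\|_4\le1+2\kappa_0/(1-\sqrt\lambda)\le5\kappa_0/(1-\lambda).$$

Finally, write $f=f_0+\alpha+\beta$ with $f_0$ constant and $\alpha,\beta$ centered under $P$. Put $t=\|\alpha\|_2^2+\|\beta\|_2^2$. Then $E_Qf^2\le3(f_0^2+\kappa_0t)$ and $E_Pf^2\ge f_0^2+(1-\lambda)t$. ∎

**Setting for Lemmas 1–3.** Assume (2). Write $f=z^\top\theta^*+\chi$, where $\sup|z^\top\theta^*|\le1$ and $\sup|\chi|\le\delta$. Put $u_j=\theta_j-\theta^*$ and $\bar u=\bar\theta-\theta^*$. We take $d$ large enough that $m,K\ge1$. Note that $K^2m\asymp n\log d$ and $e^{16K}\le d^{\epsilon/4}$.

**Lemma 1 (Pilot sample).** *With probability at least $1-1/d$, $M\succeq4(M_0+m\Sigma)$. Also, $u_0^\top Mu_0=O_P(d+m\delta^2)$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$ and with total mean $I$, has smallest eigenvalue below $1/2$ with probability at most $de^{-1/(8b)}$.

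Put $S=M_0+m\Sigma$. The matrix $S^{-1/2}\hat SS^{-1/2}$ is such a sum. By (1), we may take $b=4(1+m)/n\le1/(16\log d)$. So $\hat S\succeq S/2$ with probability at least $1-1/d$.

Next,

$$\hat Su_0=-M_0\theta^*+m\hat E(z\chi)+m\hat E(B-zf).$$

In the $\hat S^{-1}$ norm, the first term is at most $\sqrt d$ by (1). The second is at most $\sqrt m\,\delta$ by Cauchy–Schwarz. The third has mean zero, and by (2) its expected squared $S^{-1}$ norm is at most $(16m^2/n)\operatorname{tr}(S^{-1}\Sigma)\le d$. Markov's inequality and $\hat S^{-1}\preceq2S^{-1}$ finish the proof. ∎

From now on, condition on a pilot sample for which the first claim of Lemma 1 holds. Replace $z,B,\theta$ by $M^{-1/2}z,M^{-1/2}B,M^{1/2}\theta$, so that $M=I$. Then

$$\ell=\|z\|^2\le1,\qquad\|B\|\le1,\qquad mEBB^\top\preceq m\Sigma\preceq I/4.$$

Let $\mu=mP$. All integrals below are with respect to $\mu$, and norms and inner products of functions are those of $L^2(\mu)$. Define $J:\mathbb R^d\to L^2(\mu)$ by $Ju=z^\top u$. Then $\|J\|\le1/2$, $J^*h=\int zh$, and $\int\ell\le d$.

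**Lemma 2 (Noise from one block).** *Let $(U_i,\phi_i)$, $i\le m$, be independent copies of a bounded pair $(U,\phi)$, where $\phi$ is scalar, $\|U\|\le1$, and $mEUU^\top\preceq I$. Put $\zeta=\sum_i\{U_i\phi_i-E(U\phi)\}$ and $t^4=mE(\|U\|^2\phi^4)$. For every matrix $G$ with $\|G\|\le1$,*

$$E\int(JG\zeta)^4\le19t^4,\qquad E\|G\zeta\|^2\le\|G\|_F\,t^2.$$

*Proof.* Fix $x$ and put $\psi=\{z(x)^\top GU\}^2$. Then $\psi\le1$ and $mE\psi\le1$. The fourth-moment formula for independent centered sums, followed by Cauchy–Schwarz, gives

$$E\{z(x)^\top G\zeta\}^4\le3(mE\psi\phi^2)^2+16mE\psi^2\phi^4\le19\,mE\psi\phi^4.$$

Integrate over $x$ and use $\int\psi=\|JGU\|^2\le\|U\|^2$. For the second claim,

$$E\|G\zeta\|^2\le mE\|GU\|^2\phi^2\le(mE\|GU\|^2)^{1/2}(mE\|U\|^2\phi^4)^{1/2}\le\|G\|_F\,t^2.\qquad∎$$

**Lemma 3 (Signal and noise).** *Put $R^2=d+\|u_0\|^2+K^2\|\chi\|^2$ and $\Gamma=\gamma_K^{-1/2}$. There are random vectors $\bar s,\bar\xi,\xi^\circ$, a random function $v$, and a random variable $T\ge0$ with $ET\lesssim R^2$, such that*

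$$\bar u=\bar s+\bar\xi,\qquad Kf-W_K=v+J\xi^\circ,$$

*and the following hold.*

*(i) $\|\bar s\|^2+\|v\|^2+\gamma_K\int\ell(v^4+W_K^4)\lesssim T$.*

*(ii) Simultaneously for all $h\in L^4(P)$,*

$$K|\langle h,J\bar s\rangle|\lesssim\|h\|\,T^{1/2}+\Big(\gamma\int\ell h^4\Big)^{1/4}T^{3/4}.$$

*(iii) For every fixed orthogonal projection $\Pi$ of rank $r$,*

$$E\|\Pi\bar\xi\|^2\lesssim\sqrt r\,R\,\Gamma,\qquad E\|\Pi\xi^\circ\|^2\lesssim K^2\sqrt r\,R\,\Gamma.$$

*Proof.* Given the pilot sample, all variables below are bounded, so their moments are finite.

*Step 1: Decomposition.* Put $w_j=jf-W_j$ and $g_j=\gamma_j\ell W_j^3$. Let $\zeta_j$ be the block sum in (3) minus its expectation given the earlier blocks. By (2), that expectation is $J^*w_{j-1}$. So (3)–(4) become

$$u_j=u_{j-1}+J^*w_{j-1}+\zeta_j,\qquad w_j=w_{j-1}-J(2u_j-u_{j-1})+\chi+g_j.$$

Define the noise by $(\xi_0,\eta_0)=(0,0)$ and

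$$\xi_j=\xi_{j-1}+J^*\eta_{j-1}+\zeta_j,\qquad\eta_j=\eta_{j-1}-J(2\xi_j-\xi_{j-1}).$$

The signal $(s_j,v_j)=(u_j-\xi_j,\;w_j-\eta_j)$ starts at $(u_0,0)$ and satisfies

$$s_j=s_{j-1}+J^*v_{j-1},\qquad v_j=v_{j-1}-J(2s_j-s_{j-1})+\chi+g_j.\tag{6}$$

Let $\bar s$ and $\bar\xi$ be averages over $j=1,\dots,K$, and put $v=v_K$.

*Step 2: Energy of the signal.* We use the quadratic form from the proximal interpretation of the primal–dual method (He and Yuan, 2012):

$$\mathcal E(s,v)=\|s\|^2+\|v\|^2+2\langle Js,v\rangle.$$

Since $\|J\|\le1/2$, it dominates both $(\|s\|^2+\|v\|^2)/2$ and $\|v+Js\|^2$. Write $\Delta s=s_j-s_{j-1}$ and $\Delta v=v_j-v_{j-1}$. From (6),

$$\Delta s+J^*\Delta v=J^*v_j,\qquad\Delta v+J\Delta s=-Js_j+\chi+g_j.\tag{7}$$

The bilinear form of $\mathcal E$, evaluated at $(s_j,v_j)$ and $(\Delta s,\Delta v)$, therefore equals $\langle v_j,\chi+g_j\rangle$. With $\mathcal E_j=\mathcal E(s_j,v_j)$, we get

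$$\mathcal E_j-\mathcal E_{j-1}=2\langle v_j,\chi+g_j\rangle-\mathcal E(\Delta s,\Delta v)\le2\langle v_j,\chi+g_j\rangle.\tag{8}$$

Now $v_j=(jf-\eta_j)-W_j$, and $W^3(y-W)\le(y^4-W^4)/4$ for all real $W,y$. Hence

$$2\langle v_j,g_j\rangle\le\frac{\gamma_j}2\int\ell\{(jf-\eta_j)^4-W_j^4\}.$$

Define

$$D=\sum_{j=1}^K\gamma_j\int\ell W_j^4,\qquad H=\sum_{j=1}^K\gamma_j\int\ell(jf-\eta_j)^4,\qquad T=2\|u_0\|^2+H+8K^2\|\chi\|^2.$$

Let $\mathcal E^*=\max_{0\le j\le K}\mathcal E_j$. The terms $2\langle v_j,\chi\rangle$ have total absolute value at most $2K\|\chi\|\sqrt{2\mathcal E^*}\le\mathcal E^*/2+4K^2\|\chi\|^2$. Summing (8) gives, for every $j\le K$,

$$\mathcal E_j+\frac12\sum_{i=1}^j\gamma_i\int\ell W_i^4\le\frac T2+\frac{\mathcal E^*}2.$$

Therefore

$$\mathcal E^*\le T,\qquad D\le2T.\tag{9}$$

*Step 3: Propagation of the noise.* The increment $\zeta_i$ adds $(\zeta_i,-2J\zeta_i)$ to the noise at step $i$. This pair has energy $\|\zeta_i\|^2$. It then follows recursion (6) without the term $\chi+g_j$, and by (8) its energy does not increase. Thus

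$$\xi_j=\sum_{i\le j}F_{j-i}\zeta_i,\qquad\|F_t\|\le\sqrt2,$$

where the matrices $F_t$ are fixed given the pilot sample. Summing the recursion for $\eta_j$ gives $\eta_j=-J(\xi_j+\sum_{i\le j}\xi_i)$. So

$$\eta_j=-J\sum_{i\le j}G_{j-i}\zeta_i,\qquad G_t=F_t+\sum_{l=0}^tF_l,\qquad\|G_t\|\le\sqrt2\,(t+2).\tag{10}$$

Put $\xi^\circ=-\sum_{i\le K}G_{K-i}\zeta_i$, so that $\eta_K=J\xi^\circ$.

For a random function $h$, write $N(h)=(E\int\ell h^4)^{1/4}$. Let $\sigma_j=N(W_j)+jd^{1/4}$. Given the earlier blocks, $\zeta_i$ is the difference of two sums of the form in Lemma 2. The first has $(U,\phi)=(B,i-1)$ and $t^4\le(i-1)^4d$. The second has $(U,\phi)=(z,W_{i-1})$ and $t^4=\int\ell W_{i-1}^4$. Lemma 2, with Minkowski's and Jensen's inequalities, shows that for each fixed $G$,

$$N(JG\zeta_i)\le19^{1/4}\|G\|\,\sigma_{i-1},\qquad E\|\Pi G\zeta_i\|^2\le\sqrt r\,\|G\|^2\sigma_{i-1}^2.\tag{11}$$

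*Step 4: The damping pays for the noise.* Since $19^{1/4}\sqrt2<3$, equations (10) and (11) give

$$N(jf-\eta_j)\le jd^{1/4}+3\sum_{t=1}^j(t+1)\sigma_{j-t}.\tag{12}$$

Give sequences the norm $[y]=(\sum_{j=0}^K\gamma_jy_j^4)^{1/4}$. Delaying a sequence by $t$ steps multiplies this norm by at most $e^{-4t}$. Also,

$$3\sum_{t\ge1}(t+1)e^{-4t}<\frac14,\qquad[(jd^{1/4})_j]\le\frac{d^{1/4}}2,\qquad[\sigma]\le(ED)^{1/4}+\frac{d^{1/4}}2.$$

Taking this norm in (12) gives $(EH)^{1/4}\le\frac14(ED)^{1/4}+d^{1/4}$. By (9),

$$EH\le\frac{ED}{32}+8d\le\frac{ET}{16}+8d.$$

Substituting in the definition of $T$ yields $ET\lesssim R^2$.

*Step 5: Conclusions.* Part (i) follows from (9), the bound $H\le T$, and $v=(Kf-\eta_K)-W_K$.

For (ii), sum the second identity in (7):

$$KJ\bar s=Ju_0-(v_K+Js_K)+K\chi+\sum_{j=1}^Kg_j.$$

The first three terms have norm at most a constant times $T^{1/2}$. Since $\sum_{j\ge1}\gamma_j\le\gamma$, Hölder's inequality gives

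$$\sum_j|\langle h,g_j\rangle|\le\Big(\gamma\int\ell h^4\Big)^{1/4}D^{3/4}.$$

For (iii), the bound $ED\lesssim R^2$ implies $\sigma_j^4\lesssim R^2/\gamma_j$. Hence $\sum_{j<K}\sigma_j^2\lesssim R\Gamma$. The vectors $\bar\xi$ and $\xi^\circ$ are sums of the martingale differences $\zeta_i$, multiplied by fixed matrices. These have norm at most $\sqrt2$ and $\sqrt2(K+1)$, respectively. Orthogonality of martingale differences and (11) give (iii). ∎

**Theorem 1 and Proposition 2.** Take $f=\tau$ and $z^\top\theta^*=f^*$. Theorem 1 is the case $\delta=0$. Put $\varrho=R/(K\sqrt m)$. Lemma 1 and $\|\chi\|^2\le m\delta^2$ give $\varrho=O_P(\rho+\delta)$.

For $Q\in\mathcal T$, balance says that $c=E_Qz$ equals $J^*\omega/m$. Thus $\|c\|\le\kappa_2/\sqrt m$. Let $\Pi$ project onto the span of these vectors. It is fixed given the pilot sample. Then

$$|E_Q\hat\tau-\Psi(Q)|\le\frac1m|\langle\omega,J\bar s\rangle|+\frac{\kappa_2}{\sqrt m}\|\Pi\bar\xi\|+\delta.$$

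We have $\|\omega\|^2\le m\kappa_2^2$ and $\int\ell\omega^4\le m\kappa_4^4$. By Lemma 3(ii) and Markov's inequality for $T$, the first term is

$$O_P\big(\kappa_2\varrho+\gamma^{1/4}K^{1/2}\kappa_4\varrho^{3/2}\big),$$

uniformly over $\mathcal T$. Here $\gamma^{1/4}K^{1/2}\lesssim1$, because $\gamma=d^{-\epsilon/4}$.

Next, $\Gamma\le d^{\epsilon/4}$ and $R\ge\sqrt d$. So Lemma 3(iii) gives

$$E\|\Pi\bar\xi\|^2\lesssim d^{(1-\epsilon)/2}R\,d^{\epsilon/4}\le R^2d^{-\epsilon/4}\lesssim R^2/K^2.$$

The second term is therefore $O_P(\kappa_2\varrho)$. Finally, $\delta\le\kappa_2\delta$. ∎

**Theorem 2.** Since $\omega\in\mathcal F$, we have $E_P\omega^2=E_Q\omega\le\kappa$. With known means, Cauchy–Schwarz then gives $VV^\top\preceq\kappa\Sigma$. With a survey, $EVV^\top\preceq\kappa\Sigma$ by assumption. Together with (1), this shows that $B=V/\kappa$ satisfies (2) with $f=\omega/\kappa$.

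Fix one rotation of the quarters, and use primes for the weight run. Given the pilot sample, the two runs are independent. Both have $\chi=0$, so $R^2$, $R'^2$, $T$, and $T'$ are all $O_P(d)$. The tuning constants satisfy

$$\gamma=d^{-1/8}\le\gamma_K',\qquad\Gamma\le d^{1/8},\qquad\Gamma'\le d^{1/16}.$$

Write $\eta'=J\xi^{\circ\prime}$. Lemma 3 gives $\omega-\hat\omega=\kappa(v'+\eta')/K$. Parts (i) and (iii), the latter with $r=d$, give

$$\|\bar u\|^2=O_P(d^{9/8}),\qquad\|v'+\eta'\|^2=O_P(K^2d^{17/16}),\qquad\int\ell W_K'^4=O_P(d^{9/8}).\tag{13}$$

The score (5), minus the summand in the theorem, equals

$$\Xi=V^\top\bar u+(\hat\omega-\omega)(Z-\tau)-\hat\omega\,z^\top\bar u.$$

Given the first three quarters, its mean is

$$E_P\{(\omega-\hat\omega)z^\top\bar u\}=\frac\kappa{Km}\big\{\langle v',J\bar s\rangle+\langle v',J\bar\xi\rangle+\langle\eta',J\bar u\rangle\big\}.$$

We bound the three inner products.

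1. Since $\gamma\le\gamma_K'$, Lemma 3(i) gives $\|v'\|^2+\gamma\int\ell v'^4=O_P(d)$. Lemma 3(ii) with $h=v'$ shows that the first is $O_P(d/K)$.
2. Condition on the weight run and use Lemma 3(iii) with $r=1$. The second has conditional second moment at most a constant times $\|v'\|^2R\Gamma=O_P(d^{13/8})$.
3. Condition on the effect run in the same way. The third has conditional second moment at most a constant times $\|\bar u\|^2K^2R'\Gamma'=O_P(K^2d^{27/16})$.

All three are $O_P(d/K)$. So the conditional mean of $\Xi$ is $O_P\{\kappa d/(K^2m)\}=O_P(\kappa\rho^2)$.

For the variance, use $(J\bar u)^2\le\ell\|\bar u\|^2$ and Cauchy–Schwarz:

$$\int W_K'^2(J\bar u)^2\le\Big\{\int W_K'^4(J\bar u)^2\Big\}^{1/2}\|J\bar u\|\le\|\bar u\|^2\Big(\int\ell W_K'^4\Big)^{1/2}.$$

By (13), the conditional second moment of $\Xi$ is at most a constant times

$$\frac\kappa m\|\bar u\|^2+\frac{\kappa^2}{K^2m}\|v'+\eta'\|^2+\frac{\kappa^2}{K^2m}\|\bar u\|^2\Big(\int\ell W_K'^4\Big)^{1/2}=O_P\Big(\frac{\kappa^2d^{27/16}}m\Big).$$

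The average of $\Xi$ over the fourth quarter thus differs from its conditional mean by $O_P(\kappa d^{27/32}/\sqrt{mn})$. This is $O_P(\kappa\rho^2)$. Averaging the four rotations proves the expansion. Each summand in the expansion has mean $\Psi$ and variance at most $2(1+\kappa)$, which proves the last claim. ∎

**Theorem 3.** For the upper bounds, use $\hat\Psi=0$ when the stated minimum equals one. Otherwise $\rho\le1$, and Theorems 1 and 2 apply, with $\epsilon=1/2$. In $\mathcal P_2(\kappa)$ we have $\|\omega\|_4\rho^{3/2}\le2^{1/4}\sqrt\kappa\,\rho$.

For the lower bounds, we adapt the moment matching and change of measure used by Wu and Yang (2019) and Zeng et al. (2024). Any law of $Z\in[-1,1]$ given $X$ arises from the potential outcomes $Y(1)=Z/2$ and $Y(0)=-Z/2$. The treatment indicators then carry no further information.

*Step 1: Matching moments.* For each integer $L\ge1$, there is a random pair $(\Lambda,y)\in[1,17L^2]\times\{-1,1\}$ with

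$$E\Lambda\le2,\qquad Ey\ge1/8,\qquad E(y\Lambda^j)=0\quad(1\le j\le L).\tag{14}$$

To see this, suppose a polynomial $p$ of degree at most $L$ were within $1/8$ of $1/x$ on $[1,1+16L^2]$. Markov's polynomial inequality would give

$$|p'|\le\frac{2L^2}{16L^2}\cdot\frac98=\frac9{64}.$$

But $p(1)-p(2)\ge1/4$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total variation one on this interval that annihilates these polynomials and has $\int x^{-1}d\nu\ge1/8$. Give the pairs $(x,\pm1)$ the measures $x^{-1}d\nu_\pm$. Divide the remaining probability equally between $(1,1)$ and $(1,-1)$. Then (14) holds.

*Step 2: Two priors.* Let $x_0,\dots,x_s$ be shattered types, with $s\asymp d$. Put

$$L=\lceil\log_2(100s)\rceil,\qquad t=\min\Big\{\frac1{200L},\frac n{100s}\Big\},\qquad\beta=\frac{st}{10n}\asymp\min(1,\rho^2).$$

The target gives mass $1-q$ to $x_0$ and mass $q/s$ to each other type. We choose $q$ below.

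Draw independent copies $(\Lambda_a,y_a)$, $a=1,\dots,s$, of the pair in (14). Let $P$ be proportional to the intensities $8n$ at $x_0$ and $t\Lambda_a$ at $x_a$. Under $H_\pm$, set $Z=\tau(x_a)=\pm y_a$ at $x_a$, and $Z=\tau(x_0)=0$ at $x_0$. Shattering extends $\tau$ to a member of $\mathcal F$ bounded by one.

With probability at least $0.99$, $\sum_a\Lambda_a\le200s$. The total intensity is then at most $10n$. So $\omega=dQ/dP$ is at most $5/4$ at $x_0$ and at most $q/\beta$ at the other types.

For $\mathcal P_\infty(\kappa)$, take $q=\min(1,\kappa\beta)$. Then $\omega\le\kappa$, and shattering extends $\omega$ to a member of $\mathcal F$ with the same bound.

For $\mathcal P_2(\kappa)$, take $q=\min(1,c\sqrt{\kappa\beta})$. Then

$$E_P\omega^2\le5/4+c^2\kappa,\qquad E_P\omega^4\le2+c^4\kappa^2/\beta.$$

Both conditions of the class hold if $c$ is a small absolute constant.

In either case, Chebyshev's inequality gives $\pm\Psi\ge q/16$ under $H_\pm$ with probability at least $1-256/s\ge0.99$.

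*Step 3: The priors cannot be distinguished.* Observe independent Poisson counts with the stated intensities, together with $Z$ at each observed type. For one type $x_a$, the total variation distance between the two mixtures is

$$\sum_{i\ge1}\Big|E\Big\{y\,e^{-t\Lambda}\frac{(t\Lambda)^i}{i!}\Big\}\Big|\le\sum_{j>L}\frac{(34L^2t)^j}{j!}\le2^{-L}.$$

The first inequality expands the exponential and uses (14). The second uses $j!\ge(j/e)^j$ and $34eLt<1/2$. The distance for all types together is at most $s2^{-L}\le0.01$.

In random order, these observations are independent draws from $P$. There are at least $n$ of them with probability at least $0.99$. Suppose an estimator had error below $q/16$ with probability $0.95$ throughout the class. Its sign would test $H_+$ against $H_-$ with each error probability at most $0.08$. This contradicts the total variation bound.

Hence $\mathcal R\ge q/16$. This gives the bounds $\min(1,\sqrt\kappa\rho)$ and $\min(1,\kappa\rho^2)$, up to constants.

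*Step 4: The parametric term.* Let $Q$ be concentrated at $x_1$. Put $P(x_1)=1/\kappa$ and $P(x_0)=1-1/\kappa$. At $x_0$ let $Z=0$. At $x_1$ let $Z\in\{-1,1\}$ have mean $\pm h$, where $h=\frac14\min(1,\sqrt{\kappa/n})$.

By shattering, both problems lie in $\mathcal P_\infty(\kappa)$. Their Kullback–Leibler divergence is at most $3nh^2/\kappa\le3/16$. Pinsker's inequality bounds their total variation distance by $1/3$. So $\mathcal R\{\mathcal P_\infty(\kappa)\}\ge h$. ∎

**Corollary 1.** Sufficiency with known margins follows from Proposition 1(b) and Theorem 1 with $\epsilon=1/2$.

With an unlinked survey, additivity shows that the estimate from the sample margins equals the average of $\hat\tau$ over the $n$ surveyed couples. Given the trial, its variance is at most $E_Q\hat\tau^2/n$. The last claim of Proposition 1(b) and the bound $\|\bar u\|^2=O_P(d^{9/8})$ from Lemma 3 give

$$\frac{E_Q\hat\tau^2}n\le\frac2n\Big\{1+\frac{3\kappa_0}{1-\lambda}\frac{\|\bar u\|^2}m\Big\},$$

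which tends to zero in probability.

For necessity, use the construction for $\mathcal P_\infty(\kappa_0)$ on the types $(a,1)$. It has maximal correlation zero and satisfies the marginal bounds. If $n\log k/k$ is bounded along a subsequence, then $q$ stays bounded away from zero along it. ∎

**Corollary 2.** All pairings give the same means to additive functions. Their vectors $E_Qz$ therefore span at most $d^{1-\epsilon}$ dimensions. The error in either endpoint is at most $\sup_Q|E_Q\hat\tau-E_Q\tau|$. Apply Theorem 1 with $\kappa_2=\kappa_4=\kappa$ and $\rho\le1$. ∎
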